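# Sparse Value-Aware Models without Compounding Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-aware model only has to predict values, so it can be much simpler than its environment. For one value function and one step, a deterministic model can suffice. For many value functions and long rollouts, moment matching and sampling both use a number of successors per state that grows linearly with the horizon. We show that this growth is unnecessary. Every Markov chain on $n$ states has a reweighted subchain with $\mathrm{polylog}(n,K,M)/\varepsilon^2$ successors per state that predicts $K$ bounded functions to accuracy $\varepsilon$, from every start state and at every depth up to $M$. The subchain can be drawn without knowing the functions. For a fixed discount factor the horizon drops out entirely, and $O(\log n/\varepsilon^2)$ successors suffice in mean square. With several policies the cost is linear in their number, which cannot be avoided. The proofs rest on a structural theorem: a martingale on $N$ points moves in $O(\log N)$ local directions, up to a remainder whose expected total length does not grow with time.

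## 1 Introduction

A model-based agent estimates values by rolling out a learned model. When the model is smaller than the environment, it makes an error at every step, and these errors add up over the rollout (Talvitie, 2017; Jiang, 2024).

*Value-aware model learning* (Farahmand et al., 2017; Farahmand, 2018) and *value equivalence* (Grimm et al., 2020; 2021) propose to spend limited capacity only on what affects values. Voelcker et al. (2025) show how far this can go. On a compact connected state space, a deterministic model can reproduce the one-step expectation of a given continuous value function. They also find that stochastic models remain useful, and they calibrate the loss for such models.

Their existence result concerns one function and one step. A model is most useful when it serves many rewards over many steps, and there it is unclear whether value awareness still permits a small model. An $M$-step rollout tolerates a total error of $\varepsilon$, or about $\varepsilon/M$ per step. Exact moment matching and independent sampling both pay for long rollouts with a number of successors proportional to $M$.

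**Research question:** How much stochasticity does a model need to be accurate for many value functions over long rollouts? In particular, must the amount grow polynomially with the horizon?

**Contributions:** We prove that polylogarithmically many successors per state suffice for every finite Markov chain (Theorem 1). No mixing, reversibility or smoothness is assumed, and the guarantee holds at every start state. For a single discount factor we remove the horizon altogether (Theorem 2). Lower bounds show which dependencies must remain (Proposition 1).

Both theorems follow from a statement about martingales (Theorem 3). It gives each state of an arbitrary chain a tangent space of logarithmic dimension, shared by all value functions.

## 2 Background

**Reinforcement Learning:** We consider a finite MDP with state space $\mathcal X$, where $|\mathcal X|=n\ge2$, and transition kernel $P(y|x,a)$. A stationary policy $\pi$ induces the matrix $P_\pi(x,y)=\sum_a\pi(a|x)P(y|x,a)$. For a reward $r:\mathcal X\to\mathbb R$ and a discount factor $\gamma\in[0,1)$, we use the normalized value function
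$$V_r=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t\,r .$$

**Model-based RL:** A model is another kernel $\hat P$ on the same states and actions, with value functions $\hat V_r$. We measure its stochasticity by its number of successors.

**Definition 1 (Sparse model).** A model is *$s$-sparse* if every $\hat P(\cdot|x,a)$ is supported on at most $s$ states, each of which has positive probability under $P(\cdot|x,a)$.

A sparse model never predicts an impossible transition. Its one-step expectations are sums of $s$ terms and can be computed without sampling.

We write $pf=\sum_yp(y)f(y)$ for a distribution $p$. Absolute values of functions and inequalities between them are pointwise. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 The accumulated value-aware loss

The $m$-step IterVAML loss at $x$ is $|\hat P_\pi^mV-P_\pi^mV|^2(x)$. It is the target for which Voelcker et al. (2025) construct a calibrated surrogate. We bound the following stronger quantity.

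**Definition 2 (Accumulated loss).**
$$\mathcal E^\pi_m(V)=\sum_{t=0}^{m-1}\hat P_\pi^{\,t}\,\Big|(\hat P_\pi-P_\pi)\,P_\pi^{\,m-1-t}V\Big| .$$

Without the absolute values the sum telescopes, so
$$|\hat P_\pi^mV-P_\pi^mV|\le\mathcal E^\pi_m(V).\tag{1}$$
A small accumulated loss therefore certifies the rollout without relying on cancellation between steps.

There are two standard ways to build a sparse model. Carathéodory's theorem matches the functions $P_\pi^jV$ exactly, using one extra successor for each. Independent sampling keeps $s$ observed successors. It needs $s=\Omega(M)$ even with two states, since it otherwise misses an exit of probability $1/M$. Table 1 compares these constructions with ours.

| Construction | Successors per state | Guarantee |
|---|---|---|
| Deterministic model (Voelcker et al., 2025) | $1$ | one function, one step, connected state space |
| Carathéodory | $KM+1$ | exact, every state, depths up to $M$ |
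| Independent sampling (Azar et al., 2013) | $\tilde O\big(1/((1-\gamma)\varepsilon^2)\big)$ | every state, discount $\gamma$ |
| Directed spectral sparsifiers (Ahmadinejad et al., 2023) | $\mathrm{polylog}/\varepsilon^2$ on average | $L^2$ of the stationary distribution |
| **Theorem 1** | $\mathrm{polylog}(n,K,M)/\varepsilon^2$ | every state, depths up to $M$ |
| **Theorem 2(b)** | $O(\log n/\varepsilon^2)$ | every state, any fixed $\gamma$, mean square over rewards |

*Table 1: Models with few successors, for one policy and $K$ bounded functions.*

## 4 Analysis of sparse models in stochastic environments

### 4.1 One model for all rollout depths

**Theorem 1.** Fix a finite MDP, a finite set $\Pi$ of stationary policies, an integer $M\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a random $s$-sparse model with
$$s\le \frac{C\,|\Pi|}{\varepsilon^2}\,\log^8(2nM)\,\log\frac{2nM|\Pi|}{\delta}$$
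such that, for each $V:\mathcal X\to[-1,1]$, with probability at least $1-\delta$,
$$|\hat P_\pi^mV-P_\pi^mV|(x)\le\mathcal E_m^\pi(V)(x)\le\varepsilon\qquad\text{for all }\pi\in\Pi,\ x\in\mathcal X,\ m\le M .$$

Proofs for this section are in Appendices A.3 and A.4.

The law of the model does not depend on $V$. Taking $\delta=1/(2K)$ gives a single model that works for any $K$ given functions. If these are rewards, the model predicts their normalized values to within $3\varepsilon$ for all discount factors with $\gamma^M\le\varepsilon$ at once.

No sparse model can serve all bounded functions simultaneously at every state. That would require closeness in total variation, which takes $\Omega(n)$ successors for a uniform row.

### 4.2 Removing the horizon

**Theorem 2.** Fix a finite MDP, a stationary policy $\pi$, any $\gamma\in[0,1)$, and $\varepsilon,\delta\in(0,1)$.

**(a)** There is a random $s$-sparse model with $s\le C\varepsilon^{-2}\log^5(2n)\log(2n/\delta)$ such that each reward $r:\mathcal X\to[-1,1]$ satisfies $\|\hat V_r-V_r\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

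**(b)** Let $\nu$ be a distribution over rewards with $\mathbb E_\nu\,r(x)^2\le1$ for all $x$. There is an $s$-sparse model with $s\le C\varepsilon^{-2}\log(2n)$ whose one-step loss
$$\ell(x)=\big(\mathbb E_\nu|(\hat P_\pi-P_\pi)V_r|^2(x)\big)^{1/2}$$
satisfies, at every state,
$$\big(\mathbb E_\nu|\hat V_r-V_r|^2\big)^{1/2}\le\sum_{t\ge0}\gamma^{t+1}\hat P_\pi^{\,t}\ell\le\varepsilon.\tag{2}$$

Neither bound on $s$ involves $\gamma$. The second does not involve the number of rewards either.

### 4.3 Lower bounds

**Proposition 1.**

**(a)** For every $k$ there are an MDP, $k$ policies and one function $V:\mathcal X\to\{0,1\}$ such that every $(k-1)$-sparse model has a $2k$-step prediction error of at least $1-1/e$ under one of the policies.

**(b)** Let $n$ be a power of two and $n^{-1/2}\le\varepsilon<1/4$. There are a chain on $n$ states and $n-1$ functions bounded by one for which one-step accuracy $\varepsilon$ requires $\Omega\big(\log n/(\varepsilon^2\log(1/\varepsilon))\big)$ successors.

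**(c)** For all $s,k\ge1$ there are a chain with $n\le2(2s)^k$ states and a distribution $\nu$ as in Theorem 2(b) with the following property. If $\gamma^k\ge1/2$, every $s$-sparse model makes the sum in (2) at least $\sqrt{k/(8s)}$ at some state.

By (a), the factor $|\Pi|$ in Theorem 1 is necessary as long as $|\Pi|\le M/2$. By (c), the bound on the accumulated loss in Theorem 2(b) requires $s\log(2s)=\Omega(\varepsilon^{-2}\log n)$. Its sparsity is therefore optimal up to a factor $\log(2s)$.

### 4.4 Discussion of theoretical results

Voelcker et al. (2025) study limited capacity with low-rank models, in which $\hat P(y|x,a)\propto\exp\langle\varphi(y),\psi(x,a)\rangle$. Theorem 1 bounds the rank that this class needs.

**Corollary 1.** Given $K$ functions bounded by one, some softmax model of rank $|\Pi|\,\mathrm{polylog}(n,K,M,|\Pi|)/\varepsilon^2$ has accumulated loss at most $2\varepsilon$ for all of them, for all $\pi\in\Pi$, all states and all $m\le M$. The features $\varphi$ need not depend on the transition kernel.

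> **Insight 1 (The price of reuse).** More rewards and longer rollouts cost a value-aware model only polylogarithmic factors in the number of successors. More policies can cost a linear factor.

## 5 Tangent spaces of finite Markov chains

Over $M$ steps, the increments of a bounded martingale have total variance $O(1)$. A value function may therefore move by $M^{-1/2}$ at every step. Sampling $s$ successors then leaves an error of about $(sM)^{-1/2}$ per step, or $\sqrt{M/s}$ in total.

The next theorem says that movement of this size is confined to few directions.

**Theorem 3 (Tangent spaces).** Let $S\subset\mathbb R^n$ have at most $N$ points, where $N\ge\max\{n,2\}$. Equip $\mathbb R^n$ with the $\ell_2$ or the $\ell_1$ norm, and put $d=\lceil\log_2(8N)\rceil$. There are linear subspaces $(T_v)_{v\in S}$ of dimension less than $d$ such that every martingale $Y_0,\dots,Y_m$ with values in $S$ satisfies
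$$\mathbb E\sum_{t=0}^{m-1}\operatorname{dist}\big(Y_{t+1}-Y_t,\;T_{Y_t}\big)\le\Lambda\,\mathbb E\|Y_m-Y_0\| .$$
Here $\Lambda=6\sqrt{2\log N}$ for $\ell_2$, and $\Lambda=C\log^{5/2}N$ for $\ell_1$.

The proof is in Appendix A.2. The subspaces depend only on $S$, and $\Lambda$ does not depend on $m$.

For a Markov chain $X_t$, the forecast $Y_t=P^{m-t}(X_t,\cdot)$ is a martingale in $\ell_1$. Every prediction $P^{m-t}V(X_t)$ is a linear functional of it. Around each state, all these predictions are therefore affine in the same few features, up to a remainder of polylogarithmic total size. Our models match the features exactly and approximate only the remainder.

> **Insight 2 (Few directions of noise).** Diffusion of values in many independent directions requires exponentially many states. Apart from $O(\log N)$ directions at each state, the total movement is bounded independently of the number of steps.

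## 6 Related work

**VAML and value equivalence:** Farahmand et al. (2017) and Farahmand (2018) introduce value-aware losses. Grimm et al. (2020; 2021) study the models that are equivalent for given policies and functions, including multi-step equivalence. The closest existence result is the deterministic model of Voelcker et al. (2025). Letcher et al. (2026) study the converse question of when values identify the kernel. Jiang (2024) discusses how the choice of loss affects error compounding.

**Sampling and sparsification:** The sample complexity of discounted MDPs is linear in the horizon per state-action pair under our normalization (Azar et al., 2013; Zurek & Chen, 2026). Those lower bounds concern estimation, whereas our construction is given the kernel.

Spectral sparsifiers of directed graphs (Cohen et al., 2017) can also preserve powers of a random walk (Ahmadinejad et al., 2020; 2023). They cover all functions simultaneously, but they weight errors by the stationary distribution. They do not give dimension-free accuracy from an individual state of small or zero stationary mass. The two guarantees are thus incomparable.

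**Proof techniques:** Lemma 1 adapts the Aleksandrov–Krylov occupation estimate (Krylov, 1980), whose discrete forms appear in Lawler (1982) and Kuo & Trudinger (1990). We use Gaussian measure in place of Lebesgue measure to remove the ambient dimension. Its cells of prescribed mass come from semi-discrete optimal transport (Aurenhammer et al., 1998). Benjamini et al. (2015) use entropy to limit the variation of harmonic functions, which is related in spirit.

The passage to $\ell_1$ uses the identity behind Cauchy sketches (Indyk, 2006; Sohler & Woodruff, 2011). Lemma 3 is the partial coloring walk of Lovett & Meka (2015) in continuous time. Lemma 4 combines it with ideas from recombination (Litterer & Lyons, 2012) and thinning by repeated halving (Dwivedi & Mackey, 2021).

## 7 Conclusions

For a fixed policy, every finite environment has a model with polylogarithmically many successors per state whose value errors do not compound. The reason is that all value functions share a small set of local directions of noise.

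These are results about representation. They do not reduce the amount of data needed to learn a model, and they do not show that gradient descent finds one. We have not optimized the logarithmic exponents in Theorems 1 and 2(a). It also remains open whether the dependence on $n$ can be removed when there are few functions and only the left side of (1) has to be small.

## A Proofs

For vectors $u_1,\dots,u_d$ and $e\in\{1,2\}$, define
$$\operatorname{vol}_e(u_1,\dots,u_d)=\prod_{i=1}^d\operatorname{dist}_{\ell_e}\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big).$$
Thus $\operatorname{vol}_2$ is the square root of the Gram determinant. Throughout, $g$ is a standard Gaussian vector.

### A.1 Helper lemmata

**Lemma 1 (Euclidean potential).** Let $S\subset\mathbb R^n$ have at most $N$ points. There is a function $D:S\times S\to[0,\infty)$ with two properties.

1. Every martingale in $S$ satisfies $\mathbb E\sum_{t<m}D(Y_t,Y_{t+1})\le\sqrt{2\log N}\;\mathbb E\|Y_m-Y_0\|_2$.
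2. For all $d\ge1$ and $v,w_1,\dots,w_d\in S$,
$$\operatorname{vol}_2(w_1-v,\dots,w_d-v)\le2N\,3^d\prod_iD(v,w_i).$$

*Proof.* For $F:S\to\mathbb R$, put
$$\Psi(F)=\mathbb E\max_{v\in S}\big(\langle g,v\rangle-F(v)\big)+\frac1{|S|}\sum_{v\in S}F(v).$$
This function is continuous and is unchanged when a constant is added to $F$. On the subspace $\sum_vF(v)=0$ it is at least $-\min F$, so it is coercive there. Fix a minimizer $F$.

Let $\Omega_v$ be the event that $v$ attains the maximum. Lowering $F(v)$ changes $\Psi$ at the one-sided rate $\Pr(\Omega_v)-1/|S|$. This rate is nonnegative at a minimizer, so $\Pr(\Omega_v)\ge1/N$.

Let $b_v=\mathbb E[g\mid\Omega_v]$. Jensen's inequality gives
$$e^{\|b_v\|_2^2}\le\mathbb E[e^{\langle b_v,g\rangle}\mid\Omega_v]\le Ne^{\|b_v\|_2^2/2},$$
so $\|b_v\|_2\le\sqrt{2\log N}$. On $\Omega_v$, the variable $G_w=F(w)-F(v)-\langle g,w-v\rangle$ is nonnegative for every $w\in S$. Define
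$$D(v,w)=\mathbb E[G_w\mid\Omega_v]=F(w)-F(v)-\langle b_v,w-v\rangle\ge0 .$$

*Property 1.* Along a martingale the linear terms have mean zero, so the expected sum equals $\mathbb E[F(Y_m)-F(Y_0)]$. From $D(w,v)\ge0$ we get $F(w)-F(v)\le\langle b_w,w-v\rangle\le\sqrt{2\log N}\,\|w-v\|_2$.

*Property 2.* We may assume that the volume $\Delta$ is positive. Given $\Omega_v$, the vector $(G_{w_i})_{i\le d}$ is nonnegative and has density at most $N(2\pi)^{-d/2}/\Delta$. In particular, its means $D_i=D(v,w_i)$ are positive.

By Markov's inequality, with conditional probability at least $1/2$ this vector lies in the simplex $\{z\ge0:\sum_iz_i/D_i\le2d\}$. The simplex has volume $(2d)^d\prod_iD_i/d!\le(2e)^d\prod_iD_i$. Hence
$$\frac12\le\frac N\Delta\Big(\frac{2e}{\sqrt{2\pi}}\Big)^d\prod_iD_i ,$$
and $2e/\sqrt{2\pi}<3$. ∎

**Lemma 2 ($\ell_1$ potential).** Let $S\subset\mathbb R^n$ with $|S|\le N$ and $n\le N$. There is a function $D:S\times S\to[0,\infty)$ with two properties.

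1. Every martingale in $S$ satisfies $\mathbb E\sum_{t<m}D(Y_t,Y_{t+1})\le\sqrt{2\log N}\,(2+\log 8N)\,\mathbb E\|Y_m-Y_0\|_1$.
2. For all $d\ge1$ and $v,w_1,\dots,w_d\in S$,
$$\operatorname{vol}_1(w_1-v,\dots,w_d-v)\le8N(6d)^d\prod_iD(v,w_i).$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent standard normal variables and put $a_j=1/|\xi_j|$. Then $\Pr(a_j>t)\le1/t$. Let $A=\operatorname{diag}(a_j)$ and $B=\operatorname{diag}(\lceil a_j\rceil)$.

The event $\Gamma=\{\max_ja_j\le8n\}$ has probability at least $7/8$, and $\mathbb E[\mathbf 1_\Gamma\lceil a_j\rceil]\le2+\log8n$. On $\Gamma$ the matrix $B$ takes finitely many values. For each of them, let $D_B$ be the function that Lemma 1 gives for the set $BS$. Define
$$D(v,w)=\mathbb E\big[\mathbf 1_\Gamma\,D_B(Bv,Bw)\big].$$

*Property 1.* Apply Lemma 1 to the martingale $BY_t$, use $\|Bu\|_2\le\sum_j\lceil a_j\rceil|u_j|$, and average over $B$.

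*Property 2.* Put $u_i=w_i-v$ and assume $\Delta=\operatorname{vol}_1(u_1,\dots,u_d)>0$. A ratio of independent standard normal variables is Cauchy, so $\mathbb E\exp(-c^2/(2\xi_j^2))=e^{-|c|}$. Therefore
$$\mathbb E\exp\big(-\tfrac12\|Au\|_2^2\big)=\exp(-\|u\|_1).$$
Substitute $u=\sum_it_iu_i$ and integrate over $t\in\mathbb R^d$. With $\mathcal K=\{t:\|\sum_it_iu_i\|_1\le1\}$, this gives
$$(2\pi)^{d/2}\;\mathbb E\,\frac1{\operatorname{vol}_2(Au_1,\dots,Au_d)}=d!\,\operatorname{Leb}(\mathcal K).$$

If two points of $\mathcal K$ agree in coordinates $i+1,\dots,d$, their $i$-th coordinates differ by at most $2/\operatorname{dist}_{\ell_1}(u_i,\operatorname{span}(u_1,\dots,u_{i-1}))$. Fubini's theorem then gives $\operatorname{Leb}(\mathcal K)\le2^d/\Delta$. So the expectation above is at most $d^d/\Delta$.

Since $B^2\succeq A^2$, replacing $A$ by $B$ does not decrease the Gram determinant. By Markov's inequality, with probability at least $3/4$,
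$$\Delta\le4d^d\operatorname{vol}_2(Bu_1,\dots,Bu_d).\tag{3}$$
Each $D(v,w_i)$ is positive, by Lemma 1 with $d=1$. By Markov's inequality again, with probability at least $1/2$,
$$\mathbf 1_\Gamma\sum_i\frac{D_B(Bv,Bw_i)}{D(v,w_i)}\le2d.\tag{4}$$

As $\frac18+\frac14+\frac12<1$, some outcome lies in $\Gamma$ and satisfies both (3) and (4). For this outcome, the AM–GM inequality gives $\prod_iD_B(Bv,Bw_i)\le2^d\prod_iD(v,w_i)$. Together with (3) and Lemma 1,
$$\Delta\le4d^d\cdot2N3^d\cdot2^d\prod_iD(v,w_i).\qquad∎$$

**Lemma 3 (Partial coloring, after Lovett & Meka, 2015).** Let $E\subseteq\mathbb R^k$ be a subspace of codimension at most $k/4$. There is a random $z\in E\cap[-1,1]^k$ that has at least $k/4$ coordinates equal to $-1$ and satisfies $\mathbb Ef(z)\le\frac43\mathbb Ef(4g)$ for every even convex function $f\ge0$.

*Proof.* Let $B_t$ be a Brownian motion in $\mathbb R^k$. Start at $Z_0=0$ and run $dZ_t=Q_t\,dB_t$. A coordinate is *frozen* once it reaches $\pm1$, and $Q_t$ is the orthogonal projection onto the vectors of $E$ that vanish on the frozen coordinates. The projection changes at most $k$ times.

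While fewer than $k/2$ coordinates are frozen, $Q_t$ has rank at least $k/4$. Thus
$$k\ge\mathbb E\|Z_{16}\|_2^2\ge16\cdot\frac k4\cdot\Pr(\text{fewer than }k/2\text{ are frozen at time }16),$$
so this probability is at most $1/4$.

The matrix $2Q_t-I$ is orthogonal, so $B'_t=\int_0^t(2Q_\tau-I)\,dB_\tau$ is also a Brownian motion. Since $Z=(B+B')/2$, convexity gives $\mathbb Ef(Z_{16})\le\mathbb Ef(4g)$.

Now condition on at least $k/2$ coordinates being frozen. Let $z$ be whichever of $\pm Z_{16}$ has more coordinates equal to $-1$. ∎

**Lemma 4 (Thinning).** Let $p$ be a distribution on $\mathcal X$. Let $\phi_1,\dots,\phi_k$ be real functions, called *features*, and let $\omega_1,\dots,\omega_J$ be nonnegative functions, called *gauges*, with $J\ge1$. Let $s\ge8(k+J+1)$.

There is a random distribution $q$, supported on at most $s$ points of the support of $p$, with $q\phi_i=p\phi_i$ for all $i$ and the following property. For every $j$, every Hilbert-space-valued function $R$ with $\|R(y)\|\le\omega_j(y)$, and every $\alpha\ge2$,
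$$\big(\mathbb E\|qR-pR\|^\alpha\big)^{1/\alpha}\le C\sqrt{\alpha J/s}\;\,p\omega_j .$$

*Proof.* Start from $q=p$. We shrink the support in phases, each of which preserves the expectations of $1$, the features and the gauges.

Suppose the support has size $\sigma>s$. Call a point of the support *light* if $q(y)\omega_j(y)\le2J\,p\omega_j/\sigma$ for all $j$. Since $q\omega_j=p\omega_j$, each $j$ excludes at most $\sigma/(2J)$ points. So there are $\sigma'\ge\sigma/2$ light points.

Let $E$ consist of the vectors $z$, indexed by the light points, with $\sum_yz_yq(y)f(y)=0$ for all $f\in\{1,\phi_i,\omega_j\}$. Its codimension is at most $s/8\le\sigma'/4$. Draw $z$ from Lemma 3, and replace $q(y)$ by $q(y)(1+z_y)$ on the light points. The result is a distribution with the same preserved expectations and with support size at most $7\sigma/8$.

This phase changes $qR$ by $\sum_yz_yq(y)R(y)$, and
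$$\sum_{y\text{ light}}q(y)^2\|R(y)\|^2\le\frac{2J}\sigma\,(p\omega_j)^2 .$$
Vectors $v_y$ in a Hilbert space satisfy $(\mathbb E\|\sum_yg_yv_y\|^\alpha)^{1/\alpha}\le(\alpha\sum_y\|v_y\|^2)^{1/2}$. By Lemma 3, the change therefore has conditional $L^\alpha$ norm at most $7\sqrt{\alpha J/\sigma}\;p\omega_j$.

For each $i\ge0$, at most one phase starts with $\sigma\in\big(s(8/7)^i,\,s(8/7)^{i+1}\big]$. Minkowski's inequality bounds the total change by a geometric series in $i$, which proves the claim. ∎

### A.2 Main result: tangent spaces

*Proof of Theorem 3.* Take $D$ from Lemma 1 or Lemma 2, according to the norm. Property 2 with $d=1$ shows that $D(v,w)>0$ for $w\ne v$. The case $|S|=1$ is trivial.

Fix $v\in S$. For $i=1,\dots,d$, choose $w_i\in S\setminus\{v\}$ to maximize
$$\frac{\operatorname{dist}\big(w-v,\ \operatorname{span}(w_1-v,\dots,w_{i-1}-v)\big)}{D(v,w)},$$
and call the maximum $\lambda_i$. The spans increase, so $\lambda_1\ge\dots\ge\lambda_d$. Hence
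$$\lambda_d^d\le\prod_i\lambda_i=\frac{\operatorname{vol}(w_1-v,\dots,w_d-v)}{\prod_iD(v,w_i)} .$$
Since $(8N)^{1/d}\le2$, property 2 gives $\lambda_d\le6$ for $\ell_2$ and $\lambda_d\le12d$ for $\ell_1$.

Put $T_v=\operatorname{span}(w_1-v,\dots,w_{d-1}-v)$. By the definition of $\lambda_d$, every $w\in S$ satisfies $\operatorname{dist}(w-v,T_v)\le\lambda_dD(v,w)$. Sum this along the martingale and apply property 1. ∎

### A.3 Main results: sparse models

*Proof of Theorem 1.* Let $\mathcal H$ be the set of powers of two $h$ with $1\le h\le M$. Take $d$ and $\Lambda$ from Theorem 3 for $\ell_1$, with $N=2nM$. In Steps 1 and 2 we fix $\pi\in\Pi$ and write $P$ for $P_\pi$.

*Step 1: features and gauges.* Apply Theorem 3 to $S=\{P^i(x,\cdot):x\in\mathcal X,\ 0\le i\le M\}$. For $0\le i<M$, let $A_{i,x}$ be the affine space $v+T_v$ with $v=P^{i+1}(x,\cdot)$. Put
$$e_i(x)=\sum_yP(x,y)\operatorname{dist}_{\ell_1}\big(P^i(y,\cdot),A_{i,x}\big).$$
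For $h\in\mathcal H$ and any start state, $Y_t=P^{h-t}(X_t,\cdot)$ is a martingale in $S$ with $\|Y_h-Y_0\|_1\le2$. So $\sum_{t<h}P^te_{h-1-t}\le2\Lambda$. With $\rho_h(x)=\min_{i<h}e_i(x)$, it follows that
$$\sum_{t<h}P^t\rho_h\le2\Lambda.\tag{5}$$

Fix $h$ and $x$, and let $i<h$ attain this minimum. Define the gauge
$$\omega_{h,x}(y)=\operatorname{dist}_{\ell_1}\big(P^i(y,\cdot),A_{i,x}\big),$$
so that $\sum_yP(x,y)\omega_{h,x}(y)=\rho_h(x)$. Choose a basis $(\tau_l)$ of $T_v$, and write a point of $A_{i,x}$ nearest to $P^i(y,\cdot)$ as $v+\sum_l\phi_l(y)\tau_l$. This defines fewer than $d$ features $\phi_l$.

If $j\ge h-1$ and $|V|\le1$, then $P^jV=P^iU$ with $U=P^{j-i}V$ and $|U|\le1$. Consequently
$$(P^jV)(y)=\langle v,U\rangle+\sum_l\langle\tau_l,U\rangle\,\phi_l(y)+R(y),\qquad|R|\le\omega_{h,x}.\tag{6}$$
The features and the gauge depend on neither $V$ nor $j$.

*Step 2: transferring (5) to the model.* Let $\beta=1-1/(2h)$ and $\Phi_h=\sum_{t\ge0}\beta^tP^t\rho_h$. Splitting the sum into blocks of length $h$ and using (5) gives
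$$\Phi_h\le\frac{2\Lambda}{1-e^{-1/2}}\le6\Lambda .$$
Suppose a stochastic matrix $\hat P$ satisfies $\hat P\Phi_h=P\Phi_h$. Then $\Phi_h=\rho_h+\beta\hat P\Phi_h$, so $\Phi_h=\sum_t\beta^t\hat P^t\rho_h$. Since $\beta^t\ge1/2$ for $t<h$,
$$\sum_{t<h}\hat P^t\rho_h\le12\Lambda.\tag{7}$$

*Step 3: the model.* For each $(x,a)$, apply Lemma 4 to $p=P(\cdot|x,a)$ and let $\hat P(\cdot|x,a)=q$. For every $\pi\in\Pi$ and $h\in\mathcal H$, include the gauge $\omega_{h,x}$, its features, and the additional feature $\Phi_h$. There are $J=|\Pi||\mathcal H|$ gauges and at most $Jd$ features. Averaging over actions gives $\hat P_\pi\Phi_h=P_\pi\Phi_h$, so (7) holds for every $\pi$ and $h$.

*Step 4: one-step errors.* Fix $V$, $\pi$, $x$ and $0\le j<M$. Choose $h\in\mathcal H$ with $h\le j+1<2h$. In (6), only $R$ contributes to the model error. Lemma 4 and Minkowski's inequality over actions give
$$\Big(\mathbb E\,\big|(\hat P_\pi-P_\pi)P_\pi^jV\big|^\alpha(x)\Big)^{1/\alpha}\le C\sqrt{\alpha J/s}\;\rho_h(x).$$
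Take $\alpha=\max\{2,\log(nM|\Pi|/\delta)\}$. By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-\alpha}$. A union bound over $(\pi,x,j)$ shows that, with probability at least $1-\delta$,
$$\big|(\hat P_\pi-P_\pi)P_\pi^jV\big|\le\kappa\rho_h\quad\text{for all }\pi\text{ and }j,\qquad\text{where }\kappa=eC\sqrt{\alpha J/s}.$$

*Step 5: accumulation.* On this event,
$$\mathcal E_m^\pi(V)\le\kappa\sum_{h\in\mathcal H}\ \sum_{t\ge0:\ h\le m-t<2h}\hat P_\pi^{\,t}\rho_h .$$
Each inner sum runs over at most $h$ consecutive times. By (7) and the fact that $\hat P_\pi$ is stochastic, it is at most $12\Lambda$. Thus $\mathcal E_m^\pi(V)\le12\kappa\Lambda|\mathcal H|$.

This is at most $\varepsilon$ for $s=\lceil C\alpha|\Pi||\mathcal H|^3\Lambda^2/\varepsilon^2\rceil$, and this $s$ also meets the hypothesis of Lemma 4. Finally, $|\mathcal H|^3\Lambda^2\le C\log^8(2nM)$. ∎

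*Proof of Theorem 2.* Write $P$ and $\hat P$ for $P_\pi$ and $\hat P_\pi$. We treat both parts through a vector-valued reward $\mathbf r$.

- In (a), $\mathbf r(x)$ is the $x$-th unit vector of $\ell_1^n$.
- In (b), $\mathbf r(x)$ is the random variable $r(x)\in L^2(\nu)$. These variables span a Euclidean space of dimension at most $n$.

Put $W=(1-\gamma)\sum_t\gamma^tP^t\mathbf r$. All vectors $\mathbf r(x)$ and $W(x)$ have norm at most one. Apply Theorem 3 to the set of these vectors, with $N=2n$.

Run the chain and stop it at each step with probability $1-\gamma$. Let $Y_t=W(X_t)$ while it runs. When it stops at $x$, let $Y$ jump to $\mathbf r(x)$ and stay there. Since $W=(1-\gamma)\mathbf r+\gamma PW$, this process is a martingale. Define
$$\omega_x(y)=\operatorname{dist}\big(W(y)-W(x),T_{W(x)}\big),\qquad\rho(x)=\sum_yP(x,y)\,\omega_x(y).$$
Letting $m\to\infty$ in Theorem 3 gives $\Phi:=\sum_t\gamma^{t+1}P^t\rho\le2\Lambda$.

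As in Step 1 above, write $W(y)=W(x)+\sum_l\phi_l(y)\tau_l+R(y)$ with $\|R(y)\|=\omega_x(y)$. Apply Lemma 4 to each $P(\cdot|x,a)$, with the single gauge $\omega_x$ and the features $\phi_l$ and $\Phi$. Then $\Phi=\gamma\rho+\gamma\hat P\Phi$, so
$$\sum_t\gamma^{t+1}\hat P^t\rho=\Phi\le2\Lambda.\tag{8}$$
Subtracting the Bellman equations of the model and the environment gives
$$\hat V_r-V_r=\sum_t\gamma^{t+1}\hat P^t(\hat P-P)V_r.\tag{9}$$

In (a), $V_r(y)=\langle W(y),r\rangle$ and $|\langle R(y),r\rangle|\le\omega_x(y)$. Argue as in Step 4 with $\alpha=\max\{2,\log(n/\delta)\}$. With probability at least $1-\delta$, we get $|(\hat P-P)V_r|\le C\sqrt{\alpha/s}\,\rho$. By (8) and (9), the value error is at most $C\Lambda\sqrt{\alpha/s}$, where $\Lambda^2\le C\log^5(2n)$.

In (b), take $\alpha=2$. For each $(x,a)$, choose a realization of $q$ with $\|qR-pR\|\le Cs^{-1/2}\,p\omega_x$. Then $\ell\le Cs^{-1/2}\rho$. The first inequality of (2) follows from (9) and the triangle inequality in $L^2(\nu)$. The second follows from (8), since $\Lambda^2=72\log(2n)$.

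In both parts there are at most $d=O(\log2n)$ features, so the stated $s$ meets the hypothesis of Lemma 4. ∎

*Proof of Corollary 1.* Use Theorem 1 with $\delta=1/(2K)$ to fix one $s$-sparse model that works for all $K$ functions. Identify the states with $1,\dots,n$ and put $\varphi(y)=(1,y,\dots,y^{2s})$.

For a row $q$ with support $\{y_i\}$, let $f$ be a polynomial of degree less than $s$ with $f(y_i)=\log q(y_i)$. The logits $f(y)-\theta\prod_i(y-y_i)^2$ are linear in $\varphi(y)$, and their softmax tends to $q$ as $\theta\to\infty$. The finitely many accumulated losses are continuous in the model, so they are all at most $2\varepsilon$ for large $\theta$. The rank is at most $2s+1$. ∎

### A.4 Main results: lower bounds

*Proof of Proposition 1.*

**(a)** Take a hub, $k$ leaves and an absorbing goal. The hub has one action, which leads to a uniformly random leaf. At a leaf, one action returns to the hub and the other enters the goal. Policy $\pi_i$ enters the goal only from leaf $i$. Let $V$ be the indicator of the goal.

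From the hub, $P_{\pi_i}^{2k}V=1-(1-1/k)^k\ge1-1/e$. A $(k-1)$-sparse model omits some leaf $i$, and then it predicts zero under $\pi_i$.

**(b)** We use the following theorem of Alon (2009). An $n\times n$ real matrix with unit diagonal and off-diagonal entries of absolute value at most $\varepsilon$, where $n^{-1/2}\le\varepsilon<1/4$, has rank $\Omega\big(\log n/(\varepsilon^2\log(1/\varepsilon))\big)$.

Let $\mathcal X=\{0,1\}^{\log_2n}$, let every row of $P$ be uniform, and take the nonconstant parity characters $\chi_a$ as the functions. If a row $q$ has $|q\chi_a|\le\varepsilon$ for all $a\ne0$, the matrix $\big(q(\chi_a\chi_b)\big)_{a,b}$ satisfies Alon's hypotheses. Its rank is at most the size of the support of $q$.

**(c)** Take a rooted tree of depth $k$ in which every internal node has $2s$ children. The chain moves to a uniformly random child, and the leaves are absorbing.

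Let $\eta_{i,j}$ be independent uniform signs. Internal nodes have reward zero, and the leaf $(j_1,\dots,j_k)$ has reward $k^{-1/2}\sum_i\eta_{i,j_i}$. This reward has second moment one.

Consider a node of depth $i-1$. The value of its $j$-th child is $\gamma^{k-i}k^{-1/2}\eta_{i,j}$ plus a term that does not depend on $j$. An $s$-sparse row $q$ has $\sum_jq_j^2\ge1/s$, so its loss satisfies
$$\ell^2=\frac{\gamma^{2(k-i)}}k\sum_j\Big(q_j-\frac1{2s}\Big)^2\ge\frac{\gamma^{2(k-i)}}{2sk}.$$
Started at the root, a sparse model is at depth $i-1$ at time $i-1$. The sum in (2) is therefore at least
$$\sum_{i=1}^k\gamma^i\,\frac{\gamma^{k-i}}{\sqrt{2sk}}=\gamma^k\sqrt{\frac k{2s}}\ge\sqrt{\frac k{8s}}.\qquad∎$$
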